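\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cs}{C([0,1])}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\Iso}{\mathcal I_s(L)}
\newcommand{\Pla}{\mathcal P_\alpha(L)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Bias versus curvature in selfnormalized inference with supremum-type statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
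Selfnormalized tests for relevant changes in the supremum norm can be built by replacing the norm with a smooth functional. We ask how small the bias of such a functional can be if its derivative is $\beta$-Lipschitz. For $C^s$-bounded contrasts, $s\ge3$ an integer, with uniformly nondegenerate interior extrema and no near ties, the smallest worst-case bias has exact order $\beta^{1-s}(\log\beta)^s$. Bias-corrected log-sum-exp smoothing cannot do better than $\beta^{-s/2}$. For $s=4$ our construction lowers the bound on the linearization remainder from $n^{-2/3}$ to $n^{-3/4}\log n$ and keeps the pivotal limit. For plateaus with margin exponent $\alpha<1$ the smallest bias is $\beta^{-(1+\alpha)/(1-\alpha)}$ up to logarithms, and for $\alpha>1$ it is zero at a finite $\beta$. Finally, for isolated extrema, a known break and independent fractional Brownian errors with Hurst index $H$, the minimax $L^2$ remainder over all estimators has exact order $n^{-\kappa}(\log n)^{1-\kappa/2}$, where $\kappa=(s-1)/(s-H)$. The constructions use the constants that define the classes.
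\end{abstract}

\section{Introduction}

Selfnormalization removes the long-run variance from a limit distribution by dividing by a random quantity that carries the same unknown factor (see \citealp{shao}, and \citealp{shaozhang} for change points). The cancellation rests on a linear expansion of the estimator. It is therefore of interest to know how accurate such an expansion can be made.

The question is delicate for the supremum norm. Suppose that the mean of a functional time series jumps by $d\in\Cs$. Following \cite{dka}, we wish to test
\[
H_0(\Delta):M\le\Delta\qquad\text{versus}\qquad H_1(\Delta):M>\Delta,\qquad M=\ninf d .
\]
The norm is only directionally differentiable \citep{carcamo}, so the plug-in estimator $\ninf{\widehat d_n}$ need not be asymptotically linear. \cite{bastian} obtains a selfnormalized test by working with
\[
\Psi_\beta(f)=\frac1\beta\log\int_0^1\{e^{\beta f(t)}+e^{-\beta f(t)}\}\,dt
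\]
and combining three values of $\beta$. The resulting bias is $O(\beta^{-2})$ for $C^4$ contrasts with nondegenerate extrema. It is $O(\beta^{-(1+\alpha)})$ for plateaus whose near-extreme volume grows with exponent $\alpha$.

Let us say that $\Phi:\Cs\to\R$ has \emph{curvature at most} $\beta$ if it is Fr\'echet differentiable and $\|D\Phi_f-D\Phi_g\|\le\beta\ninf{f-g}$ for all $f,g$. Every such functional satisfies
\begin{equation}\label{eq:basic}
|\Phi(\widehat d_n)-M-D\Phi_d(\widehat d_n-d)|\le|\Phi(d)-M|+\frac\beta2\ninf{\widehat d_n-d}^2 .
\end{equation}
Balancing the two terms leads to the choices $\beta\asymp n^{1/3}$ and $\beta\asymp n^{1/(2+\alpha)}$ in Remark~2.8 of \cite{bastian}. In this paper we optimize \eqref{eq:basic} over the functional as well as over $\beta$.

Earlier work might suggest that little can be gained. Among convex smoothings of the maximum on $\R^p$, with the error measured over all of $\R^p$, log-sum-exp is optimal up to a constant (\citealp{epasto}; \citealp{sg}). The order $\beta^{-(1+\alpha)}$ also appears in \cite{whitehouse}, who smooth optimal policy values under a margin condition related to that of \cite{lvdl}. The impossibility results of \cite{hp} concern first-order behaviour near ties. None of these results determines the best bias on the geometric classes considered by \cite{bastian}, and it turns out that both of his exponents can be improved.

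Our contributions are as follows. The classes of contrasts are defined in Section~\ref{sec:meth}, and their constants are treated as known.
\begin{enumerate}[label=(\roman*)]
\item For $C^s$ contrasts with isolated nondegenerate extrema, $s\ge3$, we show that the smallest worst-case bias at curvature $\beta$ has exact order $\beta^{1-s}(\log\beta)^s$. The lower bound assumes neither convexity nor monotonicity.
\item For plateaus we find the optimal exponent when $\alpha<1$, leaving a logarithmic gap. When $\alpha>1$, one functional of finite curvature equals the norm on the whole class.
\item We show that, for contrasts in these classes, the new functionals can be used in the test of \cite{bastian} under the same conditions on the errors and the break estimator.
\item For isolated extrema, a known break and independent fractional Brownian or Brownian bridge errors, we find the exact order of the smallest worst-case $L^2$ remainder of any estimator. For Brownian errors and $s=4$ it is $n^{-6/7}(\log n)^{4/7}$.
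\end{enumerate}
The resulting bounds on \eqref{eq:basic} compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Contrast & \cite{bastian} & Theorem~\ref{theo:sn}\\
\midrule
isolated extrema, $C^4$ & $n^{-2/3}$ & $n^{-3/4}\log n$\\
plateau, $\alpha<1$ & $n^{-(1+\alpha)/(2+\alpha)}$ & $n^{-(1+\alpha)/2}(\log n)^{1+\alpha}$\\
plateau, $\alpha=1$ & $n^{-2/3}$ & $n^{-1}(\log n)^3$\\
plateau, $\alpha>1$ & $n^{-(1+\alpha)/(2+\alpha)}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Methodology}\label{sec:meth}

We observe $X_i=\mu_1+\epsilon_i$ for $i\le k_0$ and $X_i=\mu_2+\epsilon_i$ for $k_0<i\le n$. Here $k_0=\lfloor n\tau_0\rfloor$ with $\tau_0\in(0,1)$, and the errors are centered random elements of $\Cs$. Put
\[
d=\mu_1-\mu_2,\qquad M=\ninf d,\qquad \mathcal E(d)=\{t:|d(t)|=M\}.
\]
The difference of the sample means before and after an estimated break $\widehat k_n$ is denoted by $\widehat d_n$. The same difference at $k_0$ is $\widetilde d_n$.

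Fix an integer $s\ge3$ and numbers $\alpha>0$, $L\ge4$. The class $\Iso$ consists of all $d\in C^s([0,1])$ with $\|d\|_{C^s}:=\max_{0\le r\le s}\ninf{d^{(r)}}\le L$ and $M\ge1/L$ such that
\[
\mathcal E(d)\subset[\tfrac1L,1-\tfrac1L],\qquad |d''|\ge\tfrac1L\text{ on }\mathcal E(d),\qquad M-|d(t)|\ge\tfrac1L\operatorname{dist}(t,\mathcal E(d))^2\text{ for all }t .
\]
Several extrema of either sign are allowed, while the last condition excludes near ties. With $\lambda$ denoting Lebesgue measure, the class $\Pla$ consists of all $d\in\Cs$ such that
\[
\tfrac1L\le M\le L,\qquad\lambda(\mathcal E(d))\ge\tfrac1L,\qquad\lambda\{0<M-|d|\le u\}\le Lu^\alpha\text{ for all }u>0 .
\]
Every contrast covered by the two bias expansions of \citet[Theorems~2.4 and~2.5]{bastian} lies in $\mathcal I_4(L)$ or $\Pla$ for some $L$. For a class $\mathcal D$ we study
\[
b^*(\beta,\mathcal D)=\inf_\Phi\sup_{d\in\mathcal D}\bigl|\Phi(d)-\ninf d\bigr| ,
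\]
where $\Phi$ ranges over all functionals of curvature at most $\beta$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters and auxiliary functions.

\subsection{The smallest bias: finitely many extrema}

\begin{theo}[Optimal bias for isolated extrema]\label{theo:iso}
For all sufficiently large $\beta$,
\[
c\,\beta^{1-s}(\log\beta)^s\le b^*(\beta,\Iso)\le C\beta^{1-s}(\log\beta)^s .
\]
Moreover, let $\Phi_n$ have curvature at most $\beta_n\to\infty$, and let $0<\delta_n\to0$. Then there is a fixed $d\in\Iso$ with
\[
\limsup_{n\to\infty}\frac{|\Phi_n(d)-\ninf d|}{\delta_n\beta_n^{1-s}(\log\beta_n)^s}=\infty .
\]
\end{theo}

The second assertion shows that no faster order can hold even contrast by contrast. Adding further smoothing levels to log-sum-exp does not reach the optimal order.

\begin{lemma}[Combinations of soft maxima]\label{lem:lse}
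Let $\beta\ge1$, and let $\mathcal L=\sum_ia_i\Psi_{c_i\beta}$ be a finite sum with $c_i\ge1$ and $\sum_i|a_i|c_i\le A$. Then the worst-case bias of $\mathcal L$ on $\Iso$ is at least $c\beta^{-s/2}$, where $c>0$ depends only on $s$ and $A$.
\end{lemma}

\paragraph{The idea of the construction}
Extend functions on $[0,1]$ to $\R$ by their boundary values. Choose $K\in C_c^\infty((-1,1))$ with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_j=2^jK(2^j\cdot)$, $K_j^\pm=K_j\pm K_{j-1}$ and
\[
P_jf=K_j*K_j*f,\qquad Q_jf=P_jf-P_{j-1}f=K_j^+*K_j^-*f .
\]
Near a positive peak, let $t_j$ be the maximizer of $P_jf$. We approximate the height of the peak by
\begin{equation}\label{eq:cross}
P_mf(t_m)+\sum_{k=m+1}^NQ_kf(t_{2m-k}),\qquad N=\lfloor2m(1-1/s)\rfloor .
\end{equation}
Thus finer details of $f$ are evaluated at coarser estimates of the location. A term $Q_kf(t_j)$ costs curvature $2^{j+k}$ and bias $2^{-(s-1)(j+k)}$, so it is natural to keep $j+k$ fixed. This is the hyperbolic cross principle of \cite{smolyak}. A related truncation is used for higher order influence functions by \cite{robins}.

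\paragraph{A globally smooth version}
Formula \eqref{eq:cross} makes sense only near a well-behaved contrast, whereas the curvature bound must hold on all of $\Cs$. We therefore truncate each scale. Choose a smooth, compactly supported $\chi$ with $\chi(y)=y$ on $[-1,1]$, and put $\chi_a(y)=a\chi(y/a)$. Choose a smooth $\vartheta:\R\to[-3L,-1/(8L)]$ that is the identity on $[-2L,-1/(4L)]$. For a large integer $j_0$ and a small $\eta\in(0,1)$, both fixed in the Appendix, let
\[
a_j=2^{-5j/2}+\eta4^{-m},\qquad\widetilde Q_jf=K_j^+*\chi_{a_j}(K_j^-*f),\qquad p=P_{j_0}\chi_{2L}(f).
\]
For a starting point $x\in[0,1]$ and $j_0\le j\le m$, define
\[
g_j(t)=p(x)+p'(x)(t-x)+\int_x^t(t-y)\vartheta(p''(y))\,dy+\sum_{i=j_0+1}^j\widetilde Q_if(t).
\]
We will show that $g_j$ is strongly concave on $\R$ for every $f$. From now on $t_j$ denotes its maximizer, and
\[
\Lambda_{m,x}(f)=g_m(t_m)+\sum_{k=m+1}^N\widetilde Q_kf(t_{2m-k}).
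\]
It remains to average over starting points and signs. Equip $\Omega=[0,1]\times\{-1,1\}$ with Lebesgue times counting measure, and write $\bar f(x,\sigma)=\sigma f(x)$. Let $\nu_f$ be the probability measure on $\Omega$ with density proportional to $\exp(m^2\bar f)$. The upper bound in Theorem~\ref{theo:iso} is attained by
\[
\Lambda_m(f)=\int_\Omega\Lambda_{m,x}(\sigma f)\,d\nu_f(x,\sigma),\qquad m4^m\asymp\beta .
\]

\subsection{The smallest bias: flat extrema}

\begin{theo}[Bias for plateaus]\label{theo:flat}
The following statements hold for all sufficiently large $\beta$.
\begin{itemize}
\item[(1)] If $\alpha<1$, then
\[
c\,\beta^{-\frac{1+\alpha}{1-\alpha}}\le b^*(\beta,\Pla)\le C\Bigl(\frac{\beta}{(\log\beta)^2}\Bigr)^{-\frac{1+\alpha}{1-\alpha}} .
\]
\item[(2)] If $\alpha=1$, then $b^*(\beta,\Pla)\le\exp(-c\beta^{1/3})$.
\item[(3)] If $\alpha>1$, then $b^*(\beta,\Pla)=0$.
\end{itemize}
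\end{theo}

The construction averages $f$ over a shrinking estimate of the plateau, a smooth analogue of the extremal set estimator of \cite{dka}. Choose a smooth $w:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For $k\ge0$ put $\gamma_k=2^{k+1}\log L$ and
\[
z_k=2^k\{\bar f-\Psi_{\gamma_k}(f)\},\qquad w_k=w(z_k),\qquad A_k(f)=\frac{\int_\Omega\bar fw_k}{\int_\Omega w_k}.
\]
The step from $A_{k-1}$ to $A_k$ costs little curvature if only a small set changes its weight. We take the step only in that case. Let $\rho:\R^2\to[0,1]$ be smooth with bounded derivatives, such that
\begin{align*}
\rho(a,b)&=0\quad\text{on }\{|a|\vee|b|\le1/2\}\cup\{|a|\wedge|b|\ge3\},\\
\rho(a,b)&=1\quad\text{outside }\{|a|\vee|b|<1\}\cup\{|a|\wedge|b|>2\}.
\end{align*}
With $C_1=7^\alpha(L+2L^\alpha)$, define $\pi_0=1-w(2L\int_\Omega w_0)$ and, for $k\ge1$,
\[
S_k=\int_\Omega\rho(z_{k-1},z_k)^{k+2},\qquad
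\pi_k=w\Bigl(\frac{2^{\alpha k}S_k}{C_1}\Bigr)\Bigl\{1-w\Bigl(2L\int_\Omega w_{k-1}w_k\Bigr)\Bigr\}.
\]
The functional is
\[
\Gamma_m=\Psi_{\gamma_0}+\pi_0(A_0-\Psi_{\gamma_0})+\sum_{k=1}^m\pi_k(A_k-A_{k-1}),
\]
where a product is set to zero if its factor $\pi_k$ vanishes.

\subsection{The selfnormalized test}

Define the bridges
\[
B_i=\begin{cases}
\sum_{l=1}^iX_l-\frac{i}{\widehat k_n}\sum_{l=1}^{\widehat k_n}X_l,&i\le\widehat k_n,\\[4pt]
\sum_{l=i}^nX_l-\frac{n-i+1}{n-\widehat k_n}\sum_{l=\widehat k_n+1}^nX_l,&i>\widehat k_n .
\end{cases}
\]
The statistic of \cite{bastian}, written for a general functional $\Phi_n$, is
\[
T_n(\Delta)=\frac{\sqrt n\{\Phi_n(\widehat d_n)-\Delta\}}{\widehat V_n(D\Phi_{n,\widehat d_n})^{1/2}},\qquad
\widehat V_n(\ell)=\frac{\sum_{i=1}^n\ell(B_i)^2}{\widehat k_n(n-\widehat k_n)} .
\]
For $d\in\Iso$ and $d\in\Pla$, respectively, put
\[
\ell_d(u)=\frac{\sum_{t\in\mathcal E(d)}|d''(t)|^{-1/2}\sgn(d(t))u(t)}{\sum_{t\in\mathcal E(d)}|d''(t)|^{-1/2}},\qquad
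\ell_d(u)=\frac{\int_{\mathcal E(d)}\sgn(d)\,u\,d\lambda}{\lambda(\mathcal E(d))}.
\]

\begin{assumptions}\label{ass}~
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item The linearly interpolated process $n^{-1/2}\sum_{i\le nr}\epsilon_i$ converges weakly in $C([0,1];\Cs)$ to a centered Brownian motion $\mathbb B$.
\item $|\widehat k_n-k_0|=o_p(\sqrt n)$.
\item $\E\,\ell_d(\mathbb B(1))^2>0$.
\end{enumerate}
\end{assumptions}

These are the conditions of \cite{bastian} on the errors and the break estimator. His nondegeneracy condition reduces to (A3), because $D\Psi_{\beta,d}$ converges pointwise to $\ell_d$.

\begin{theo}[Selfnormalized limit with a smaller remainder]\label{theo:sn}
Let $d$ be fixed, let Assumptions~\ref{ass} hold, and suppose that one of the following applies.
\begin{itemize}
\item[(1)] $d\in\Iso$ and $\Phi_n=\Lambda_m$ with $4^m\asymp n^{1/s}$. Put $r_n=n^{-1+1/s}\log n$.
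\item[(2)] $d\in\Pla$ and $\Phi_n=\Gamma_m$ with $2^m\asymp\sqrt n/\log n$. Let $r_n$ equal $(n^{-1/2}\log n)^{1+\alpha}$, $n^{-1}(\log n)^3$ or $n^{-1}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.
\end{itemize}
Then, with $\ell_n=D\Phi_{n,d}$,
\begin{align*}
\Phi_n(\widehat d_n)-M&=\ell_n(\widehat d_n-d)+O_p(r_n),\\
T_n(M)&=\frac{\sqrt n\,\ell_n(\widehat d_n-d)}{\widehat V_n(\ell_n)^{1/2}}+O_p(\sqrt n\,r_n)\overset d\to\mathcal T_{\tau_0}.
\end{align*}
Here $\mathcal T_\tau=Z\{\tau^2\int_0^1(\mathbb B_1^0)^2+(1-\tau)^2\int_0^1(\mathbb B_2^0)^2\}^{-1/2}$, where the standard normal variable $Z$ and the standard Brownian bridges $\mathbb B_1^0,\mathbb B_2^0$ are independent. Moreover, $T_n(\Delta)$ tends in probability to $-\infty$ if $M<\Delta$ and to $+\infty$ if $M>\Delta$.
\end{theo}

\subsection{A lower bound for all estimators}

Theorem~\ref{theo:iso} limits what can be extracted from \eqref{eq:basic}. An estimator need not be a smooth functional of $\widehat d_n$, however, and it may exploit the error distribution. We therefore consider
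\[
R_n^*=\inf_{\widehat M}\ \sup_{\mu_1-\mu_2\in\Iso}\ \inf_{\ell\in\Cs^*}\Bigl[\E\bigl\{\widehat M-M-\ell(\widetilde d_n-d)\bigr\}^2\Bigr]^{1/2}.
\]
The first infimum is over all measurable functions of the sample, which may use $k_0$ and the law of the errors. The functional $\ell$ may depend on $n$ and on the true means.

\begin{theo}[Minimax linearization remainder]\label{theo:gauss}
Let the errors be independent copies of a fractional Brownian motion with Hurst index $H\in(0,1)$, or of a Brownian bridge, in which case we put $H=1/2$. Then, as $n\to\infty$,
\[
R_n^*\asymp n^{-\kappa}(\log n)^{1-\kappa/2},\qquad\kappa=\frac{s-1}{s-H}.
\]
The order is attained by $\Lambda_m(\widetilde d_n)$ with $4^{(s-H)m}\asymp n\sqrt{\log n}$.
\end{theo}

Since \eqref{eq:basic} is deterministic, the choice $4^m\asymp n^{1/s}$ gives $\Lambda_m(\widetilde d_n)$ a worst-case $L^2$ remainder $O(n^{-1+1/s}\log n)$ whenever $\E\ninf{\widetilde d_n-d}^4=O(n^{-2})$. On the other hand, $\kappa\downarrow1-1/s$ as $H\downarrow0$. Hence no estimator achieves an exponent larger than $1-1/s$ for all such errors. In this sense the exponent $2/3$ for $C^4$ contrasts can be raised to $3/4$ and no further.

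\begin{rem}[On the choice of geometry and the scope of the results]~
\begin{itemize}
\item[(1)] Theorem~\ref{theo:sn} can be used without knowing which of the two classes contains $d$. On $\Pla$ we have $\int w_k\ge1/L$ for every $k$, by \eqref{eq:pilot} below. On $\Iso$, Lipschitz continuity gives $\Psi_{\gamma_k}(d)\ge M-Ck2^{-k}$, so quadratic growth yields $\int w_k\le C(k2^{-k})^{1/2}$. Fix $k$ such that this is at most $1/(4L)$. Use $\Gamma_m$ if $\int w_k>1/(2L)$ at $f=\widehat d_n$, and use $\Lambda_m$ otherwise. The choice is correct with probability tending to one.
\item[(2)] The lower bound in Theorem~\ref{theo:flat} concerns the class defined by the margin inequality. We do not claim it for the smaller class on which the near-extreme volume has a uniform power expansion. We prove no lower bound for $\alpha=1$.
\item[(3)] Our results concern the order of the bias and of the remainder. They do not give a rate for the level of the test, as (A1) and (A2) carry no rates. The constants are not optimized, and we have not studied finite sample performance.
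\end{itemize}
\end{rem}

\section{Appendix}

Primes denote derivatives in $t$, and $D$ denotes derivatives in $f$. Norms of derivatives are operator norms with respect to $\ninf\cdot$. Throughout, $m$ is sufficiently large.

\subsection{Proof of Theorem \ref{theo:iso}}

\begin{lemma}[Global derivative bounds]\label{lem:global}
If $j_0$ is large and $\eta$ is small, then $\Lambda_m$ is well defined and twice continuously differentiable on $\Cs$, with $\|D\Lambda_m\|\le Cm^2$ and $\|D^2\Lambda_m\|\le Cm4^m$.
\end{lemma}

\begin{proof}
Placing the $t$-derivatives on the outer kernel gives, for all $f$ and $t$,
\begin{equation}\label{eq:block}
\|D^l(\widetilde Q_if)^{(r)}(t)\|\le C2^{ir}a_i^{1-l},\qquad0\le r\le3,\quad0\le l\le2 .
\end{equation}
This constant depends only on $K$ and $\chi$. Since $\sum_{j_0<i\le m}4^ia_i\le3\cdot2^{-j_0/2}+2\eta$, we can choose $j_0$ and $\eta$ such that
\begin{equation}\label{eq:concave}
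g_j''\le-1/(16L)\quad\text{on }\R,\qquad j_0\le j\le m,
\end{equation}
for all $f$ and $x$. As $|g_j'(x)|\le C$, the maximizers $t_j$ lie in a fixed compact interval. They are smooth in $f$ by the implicit function theorem.

On that interval, the part of $g_j$ that involves $p$ is bounded, together with the derivatives used below. Hence \eqref{eq:block} and $a_i\ge\eta4^{-m}$ yield
\begin{gather*}
|g_j|\le C,\qquad|g_j'''|\le C2^j,\qquad\|Dg_j\|\le Cm,\qquad\|Dg_j'\|\le C2^j,\qquad\|Dg_j''\|\le C4^j,\\
\|D^2g_j\|\le Cm4^m,\qquad\|D^2g_j'\|\le C2^j4^m .
\end{gather*}
Differentiating $g_j'(t_j)=0$, we obtain $Dt_j(u)=-Dg_j'(u)/g_j''$ and
\begin{equation}\label{eq:D2t}
\begin{split}
-g_j''\,D^2t_j(u,v)={}&D^2g_j'(u,v)+Dg_j''(u)Dt_j(v)\\
&+Dg_j''(v)Dt_j(u)+g_j'''\,Dt_j(u)Dt_j(v),
\end{split}
\end{equation}
with all functions evaluated at $t_j$. Therefore $\|Dt_j\|\le C2^j$ and $\|D^2t_j\|\le C2^j4^m$.

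The first derivative of $f\mapsto g_m(t_m)$ is $Dg_m$, of norm at most $Cm$. The second is $D^2g_m(u,v)+Dg_m'(u)Dt_m(v)$, of norm at most $Cm4^m$.

Now let $k>m$, $j=2m-k$ and $h=\widetilde Q_kf$, so that $a_k\asymp4^{-m}$. The first derivative of $f\mapsto h(t_j)$ is $Dh+h'Dt_j$, of norm at most $C$. The second is
\begin{equation}\label{eq:D2h}
\begin{split}
D^2h(u,v)&+Dh'(u)Dt_j(v)+Dh'(v)Dt_j(u)\\
&+h''\,Dt_j(u)Dt_j(v)+h'\,D^2t_j(u,v).
\end{split}
\end{equation}
By \eqref{eq:block}, its norm is at most $C(4^m+2^{k+j}+4^{k+j-m})\le C4^m$. Summing over $k$, we find that $Y=\Lambda_{m,x}(\sigma f)$ satisfies
\[
|Y|\le C,\qquad\|DY\|\le Cm,\qquad\|D^2Y\|\le Cm4^m,
\]
uniformly in $f$, $x$ and $\sigma$.

As a map into $L^1(\Omega)$, the density of $\nu_f$ has first and second derivatives of norms at most $Cm^2$ and $Cm^4$. Differentiation under the integral gives
\begin{equation}\label{eq:mix}
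D\Lambda_m(u)=\int DY(u)\,d\nu_f+m^2\operatorname{cov}_{\nu_f}(Y,\bar u),\qquad
\Bigl\|D^2\Lambda_m-\int D^2Y\,d\nu_f\Bigr\|\le Cm^4 .
\end{equation}
The assertion follows.
\end{proof}

For $d\in\Iso$ and $t_*\in\mathcal E(d)$, put $U(t_*)=[t_*-r_0,t_*+r_0]$ with $r_0=1/(2L^2)$. Since $|d'''|\le L$, we have $|d''|\ge1/(2L)$ on $U(t_*)$, and $d'$ has no further zero within distance $2r_0$ of $t_*$. These intervals are therefore disjoint, and their number is bounded. Let $\Omega_d$ be the union of the sets $U(t_*)\times\{\sgn d(t_*)\}$.

\begin{lemma}[Behaviour near a contrast]\label{lem:local}
Let $j_0$ be large, $d\in\Iso$ and $\ninf{f-d}<4^{-m}/m$.
\begin{itemize}
\item[(1)] Suppose that $d(t_*)=M$ and $x\in U=U(t_*)$. Then $\widetilde Q_kf=Q_kf$ on $U$ for $k>j_0$, and $g_j=P_jf$ on $U$ for $j_0\le j\le m$. For $2m-N\le j\le m$, the point $t_j$ lies in the interior of $U$. In particular, $\Lambda_{m,x}(f)$ equals \eqref{eq:cross}.
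\item[(2)] $\nu_f(\Omega\setminus\Omega_d)\le Ce^{-cm^2}$.
\item[(3)] $|\Lambda_m(d)-M|\le Cm4^{-(s-1)m}$.
\item[(4)] $\|D\Lambda_{m,d}\|\le C$, and $D\Lambda_{m,d}(u)\to\ell_d(u)$ as $m\to\infty$ for every $u\in\Cs$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Take $2^{2-j_0}\le1/(2L)$, so that the convolutions below involve only points of $(0,1)$. Taylor's formula and the moment conditions give
\begin{equation}\label{eq:kernel}
|(P_jd-d)^{(r)}|\le C2^{-j(s-r)}\quad\text{on }U,\qquad j\ge j_0,\quad r\le2 .
\end{equation}
Likewise, $|K_k^-*d|\le C2^{-sk}$ within distance $2^{-j_0}$ of $U$ for $k>j_0$. These constants do not depend on $j_0$. For large $j_0$ and $m$ we thus have, on this neighbourhood,
\[
|K_k^-*f|\le2^{-5k/2}+2\|K\|_1\ninf{f-d}\le a_k .
\]
This proves $\widetilde Q_kf=Q_kf$ on $U$. Furthermore $p=P_{j_0}f$, and $|p''-d''|\le1/(4L)$ on $U$. Hence $\vartheta(p'')=p''$ there, and $g_j=P_jf$ on $U$. By \eqref{eq:concave} and \eqref{eq:kernel},
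\begin{equation}\label{eq:loc}
|t_j-t_*|\le16L|g_j'(t_*)|\le C\{2^{-j(s-1)}+2^j\ninf{f-d}\}.
\end{equation}
This is less than $r_0$ for $2m-N\le j\le m$, because $2m-N\ge2m/s$.

(2) The sign of $d$ is constant on each $U(t_*)$, since $M-Lr_0>0$. Together with quadratic growth, this gives $\bar d\le M-c$ outside $\Omega_d$. Lipschitz continuity gives $\int_\Omega e^{m^2\bar d}\ge cm^{-2}e^{m^2M}$. Replacing $d$ by $f$ changes the weights by a bounded factor, and (2) follows.

(3) Take $f=d$ in (1). Concavity, \eqref{eq:kernel} and \eqref{eq:loc} show that
\[
0\le P_md(t_m)-P_md(t_*)\le|(P_md)'(t_*)|\,|t_m-t_*|\le C4^{-(s-1)m}.
\]
For $j=2m-k$ they also give
\[
|Q_kd(t_j)-Q_kd(t_*)|\le C2^{-k(s-1)}2^{-j(s-1)}=C4^{-(s-1)m}.
\]
Thus $\Lambda_{m,x}(d)=P_Nd(t_*)+O(m4^{-(s-1)m})$. Moreover $|P_Nd(t_*)-M|\le C2^{-sN}\le C4^{-(s-1)m}$. Applying the same argument to $-d$, we obtain $Y=M+O(m4^{-(s-1)m})$ on $\Omega_d$. Now use (2) and $|Y|\le C$.

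(4) In the situation of (1), the derivative of $\Lambda_{m,x}$ at $d$ in the direction $u$ is
\[
P_mu(t_m)+\sum_{k=m+1}^N\{Q_ku(t_j)+(Q_kd)'(t_j)Dt_j(u)\},\qquad j=2m-k .
\]
Let $\osc(u,\cdot)$ be the modulus of continuity of $u$. A differentiated kernel has integral zero, so $\ninf{(P_ku)'}\le C2^k\osc(u,2^{1-m})$ for $k\ge m$. By \eqref{eq:loc}, the last display differs from $P_Nu(t_*)$ by at most
\[
C\osc(u,2^{1-m})\sum_{k=m}^N2^{sk-2m(s-1)}+C\ninf u\sum_{k>m}2^{2m-sk}.
\]
The first sum is bounded because $sN\le2m(s-1)$, and the second is $O(2^{-m})$. The derivative is therefore bounded in norm and converges to $u(t_*)$, uniformly in $x\in U$.

By (2) and the proof of (3), the covariance in \eqref{eq:mix}, multiplied by $m^2$, is $o(1)\ninf u$. So is the contribution of $\Omega\setminus\Omega_d$. Finally, by Laplace's method, the $\nu_d$-masses of the components of $\Omega_d$ converge to weights proportional to $|d''(t_*)|^{-1/2}$. This proves (4).
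\end{proof}

We turn to the lower bound. Let $d^\circ(t)=1-(t-1/2)^2/2$, and let $\mathcal B$ be the closed $C^s$-ball of radius $1/4$ around $d^\circ$. Its elements are positive, satisfy $-5/4\le d''\le-3/4$ and are maximized in $[1/4,3/4]$. Hence $\mathcal B\subset\Iso$. Let $\mathcal Q$ be the set of interior points of $\mathcal B$ with $d''=-1$ in a neighbourhood of the maximizer.

Fix $d_0\in\mathcal Q$ with maximizer $t_0$. Choose $\psi\in C_c^\infty((-1,1))$ with $\psi(y)=y$ for $|y|\le1/2$, and put $\psi_j(t)=\psi(2^j(t-t_0))$ for $j\ge1$. For finitely supported coefficients $(c_j)$ we have
\begin{equation}\label{eq:psi}
\Bigl\|\sum_jc_j\psi_j\Bigr\|_\infty+\Bigl\|\sum_jc_j2^{-sj}\psi_j\Bigr\|_{C^s}\le C\max_j|c_j| .
\end{equation}
The first term is controlled by $|\psi(y)|\le C|y|\mathbf 1\{|y|\le1\}$. In the second, derivatives of order below $s$ form geometric series, and at most one $\psi_j^{(s)}$ is nonzero at any point.

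Put $q=\lfloor m/3\rfloor$. For a small fixed $a\in(0,1/4]$ and $y,z\in[-1,1]^q$, let
\[
d_{y,z}=d_0+a\sum_{i=1}^q\{2^{-s(m-i)}y_i\psi_{m-i}+2^{-s(m+i)}z_i\psi_{m+i}\}.
\]
Then $\|d_{y,z}-d_0\|_{C^s}\le Ca$. For $|t-t_0|\le2^{-m-q-1}$ we have
\begin{gather*}
d_{y,z}(t)=\ninf{d_0}-\tfrac12(t-t_0)^2+\xi(t-t_0),\\
\xi=a\sum_{i=1}^q\{2^{-(s-1)(m-i)}y_i+2^{-(s-1)(m+i)}z_i\}.
\end{gather*}
Since $s\ge3$ and $3q\le m$, we have $|\xi|\le\frac43a4^{-(m-q)}<2^{-m-q-1}$. By concavity, the maximizer is $t_0+\xi$. Consequently,
\begin{equation}\label{eq:exact}
d_{y,z}\in\mathcal Q,\qquad\ninf{d_{y,z}}=\ninf{d_0}+\xi^2/2 .
\end{equation}

\begin{lemma}[Pairing coarse and fine scales]\label{lem:pair}
Let $F$ be twice continuously differentiable on the affine hull of the functions $d_{y,z}$. For $\theta,\zeta_1,\dots,\zeta_q\in[0,1]$, put
\[
u_i=\psi_{m-i}+\theta4^{-si}\psi_{m+i},\qquad v_i=\zeta_i\psi_{m+i}.
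\]
Suppose that $|F(d)-\ninf d|\le b$ and $|\sum_iD^2F_d(u_i,v_i)|\le\Theta$ for all $d=d_{y,z}$ and all such $\theta,\zeta_i$. Then
\[
\tfrac13a^2q4^{-(s-1)m}\le2b+a^24^{-sm}\Theta .
\]
\end{lemma}

\begin{proof}
Let $y$ be uniformly distributed on $[-1,1]^q$. Expanding the square in \eqref{eq:exact} gives
\[
\E\{\ninf{d_{y,y}}-\ninf{d_{y,0}}\}\ge\tfrac13a^2q4^{-(s-1)m}.
\]
Write $F(y,z)=F(d_{y,z})$. We use the integration by parts formula $\E\{y_ih(y)\}=\E\{\zeta_i\partial_ih(y)\}$, where $\zeta_i=(1-y_i^2)/2$ is the Stein kernel of the uniform law. It yields
\begin{align*}
\E\{F(y,y)-F(y,0)\}&=\int_0^1\sum_i\E\{y_i(\partial_{z_i}F)(y,\theta y)\}\,d\theta\\
&=\int_0^1\sum_i\E\{\zeta_i(\partial_{y_i}\partial_{z_i}F+\theta\partial_{z_i}^2F)(y,\theta y)\}\,d\theta\\
&=a^24^{-sm}\int_0^1\E\sum_iD^2F_{d_{y,\theta y}}(u_i,v_i)\,d\theta .
\end{align*}
The left-hand sides of the two displays differ by at most $2b$.
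\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:iso}]
For the upper bound, take the largest $m$ with $Cm4^m\le\beta$ in Lemma~\ref{lem:global}. Then $4^m\asymp\beta/\log\beta$, and Lemma~\ref{lem:local}(3) gives the stated order.

For the lower bound, let $\Phi$ have curvature at most $\beta$ and bias at most $b$ at all $d_{y,z}$. Mollifying $\Phi$ on their finite-dimensional affine hull preserves the curvature bound and changes $b$ by an arbitrarily small amount. We may thus assume that $\Phi$ is smooth there. For independent random signs $\sigma_i$, \eqref{eq:psi} gives
\[
\Bigl|\sum_iD^2\Phi_d(u_i,v_i)\Bigr|=\Bigl|\E\,D^2\Phi_d\Bigl(\sum_i\sigma_iu_i,\sum_i\sigma_iv_i\Bigr)\Bigr|\le C_2\beta .
\]
The constant $C_2$ does not depend on $q$, which is the source of the logarithm. Let $m$ be the smallest integer with $q4^m\ge6C_2\beta$. Then Lemma~\ref{lem:pair} yields
\begin{equation}\label{eq:lower}
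b\ge\tfrac1{12}a^2q4^{-(s-1)m}\ge ca^2\beta^{1-s}(\log\beta)^s
\end{equation}
for all large $\beta$. Taking $d_0=d^\circ$ proves the first assertion.

Suppose that the second assertion fails. The closure $\overline{\mathcal Q}$ in $C^s$ is then covered by the closed sets
\[
\{d\in\overline{\mathcal Q}:|\Phi_n(d)-\ninf d|\le k\delta_n\beta_n^{1-s}(\log\beta_n)^s\text{ for all }n\ge k\},\qquad k\in\mathbb N .
\]
By Baire's theorem, one of them contains a relative neighbourhood of some $d_0\in\mathcal Q$. For a small fixed $a$ and all large $m$, it contains every $d_{y,z}$. This contradicts \eqref{eq:lower}, since $\delta_n\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lse}}

\begin{proof}
Take $\varphi\in C_c^\infty((-1,1))$ with $0\le\varphi\le\varphi(0)=1$, and put $h(t)=a\delta^s\varphi((t-1/2)/\delta)$ for $\delta\le1/2$. For a small fixed $a$ and all $\theta\in[0,1]$, the function $f=d^\circ+\theta h$ lies in $\mathcal B$ and is maximized at $1/2$. Since $f(t)\ge\ninf f-(t-1/2)^2$, we have $\int e^{\gamma f}\ge c\gamma^{-1/2}e^{\gamma\ninf f}$ for $\gamma\ge1$. Hence
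\[
|D\Psi_{\gamma,f}(h)|=\frac{|\int h(e^{\gamma f}-e^{-\gamma f})|}{\int(e^{\gamma f}+e^{-\gamma f})}\le C\sqrt\gamma\,a\delta^{s+1}.
\]
It follows that $|\mathcal L(d^\circ+h)-\mathcal L(d^\circ)|\le CA\sqrt\beta\,a\delta^{s+1}$. This is at most $a\delta^s/2$ if $\delta$ is a small multiple of $\beta^{-1/2}$. The two norms differ by $a\delta^s$, so one of the two biases is at least $a\delta^s/4$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:flat}}

\begin{lemma}[Properties of $\Gamma_m$]\label{lem:gamma}
For $k\ge1$ and $l=0,1,2$, we have on all of $\Cs$
\begin{equation}\label{eq:incr}
\|D^l\{\pi_k(A_k-A_{k-1})\}\|\le Ck^l2^{k(l-1-\alpha)}.
\end{equation}
The curvature of $\Gamma_m$ is at most $C\sum_{k=1}^mk^22^{k(1-\alpha)}$. For $d\in\Pla$,
\[
|\Gamma_m(d)-M|\le C2^{-(1+\alpha)m},\qquad\|D\Gamma_{m,d}-\ell_d\|\le C2^{-\alpha m}.
\]
\end{lemma}

\begin{proof}
We have $\|D\Psi_\gamma\|\le1$ and $\|D^2\Psi_\gamma\|\le\gamma$ \citep[Lemma~4.3]{bastian}. Hence $\|D^lz_k\|\le C2^{kl}$ for $l=1,2$, at every point of $\Omega$.

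It suffices to prove \eqref{eq:incr} at a point $f_0$ in the closed support of $\pi_k$. There,
\begin{equation}\label{eq:supp}
S_k\le2C_12^{-\alpha k},\qquad\int w_{k-1}w_k\ge\frac1{2L}.
\end{equation}
In particular, $A_{k-1}$ and $A_k$ are smooth near $f_0$. Put $c_0=\Psi_{\gamma_k}(f_0)$, regarded as a constant. Since $w_{k-1}w_k$ does not vanish identically, $|\Psi_{\gamma_{k-1}}(f_0)-c_0|\le6\cdot2^{-k}$. Thus $|\bar f_0-c_0|\le10\cdot2^{-k}$ wherever $|z_{k-1}|\wedge|z_k|\le2$. For $i\in\{k-1,k\}$ we obtain at $f_0$, pointwise on $\Omega$,
\[
\|D^lw_i\|\le C2^{kl},\qquad\|D^l\{(\bar f-c_0)w_i\}\|\le C2^{k(l-1)}.
\]
The same bounds hold for $W_i=\int w_i$ and $J_i=\int(\bar f-c_0)w_i$, respectively.

At a point of $\Omega$ with $\rho(z_{k-1},z_k)<1$, the weights $w_{k-1}$ and $w_k$ agree for all $f$ near $f_0$. The remaining points have measure at most $S_k$. The bounds for $W_k-W_{k-1}$ and $J_k-J_{k-1}$ therefore gain a factor $C2^{-\alpha k}$. Now
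\[
A_k-A_{k-1}=\frac{J_k-J_{k-1}}{W_k}-\frac{J_{k-1}(W_k-W_{k-1})}{W_kW_{k-1}},\qquad W_{k-1},W_k\ge\frac1{2L},
\]
so that $\|D^l(A_k-A_{k-1})\|\le C2^{k(l-1-\alpha)}$.

Next, H\"older's inequality and \eqref{eq:supp} give, for $l=1,2$,
\[
\|D^lS_k\|\le C(k2^k)^l\int\rho(z_{k-1},z_k)^k\le C(k2^k)^lS_k^{k/(k+2)}\le C(k2^k)^l2^{-\alpha k}.
\]
Hence $\|D^l\pi_k\|\le C(k2^k)^l$, and the product rule proves \eqref{eq:incr}. The initial term $\pi_0(A_0-\Psi_{\gamma_0})=\pi_0\int z_0w(z_0)/\int w(z_0)$ has bounded first and second derivatives. This gives the curvature bound.

Now let $f=d\in\Pla$ and put $g=M-\bar d\ge0$. Since $1/L\le\int_\Omega e^{-\gamma g}\le2$, we have $|\Psi_\gamma(d)-M|\le(\log L)/\gamma$. Therefore
\begin{equation}\label{eq:pilot}
|z_k+2^kg|\le1/2 .
\end{equation}
It follows that $w_k=1$ on $\{g=0\}$. Also, $\rho(z_{k-1},z_k)$ vanishes outside $\{0<g\le7\cdot2^{-k}\}$. The set $\{0<g\le u\}$ has measure at most $Lu^\alpha$ if $u<1/L$, and at most $2\le2(Lu)^\alpha$ otherwise. Thus $S_k\le C_12^{-\alpha k}$, and $\pi_k(d)=1$ for every $k\ge0$. As $\pi_k\le1$ everywhere, its derivative at $d$ vanishes.

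The sum defining $\Gamma_m$ therefore telescopes at $d$, and so does its derivative:
\[
\Gamma_m(d)=A_m(d)=M-\frac{\int gw_m}{\int w_m},\qquad
D\Gamma_{m,d}(u)=\frac{\int\bar uw_m+\int\{\bar d-A_m(d)\}Dw_m(u)}{\int w_m}.
\]
Both $w_m-\mathbf 1\{g=0\}$ and $Dw_m$ vanish outside $\{0<g\le3\cdot2^{-m}\}$, a set of measure $O(2^{-\alpha m})$. Together with $\|Dw_m\|\le C2^m$, this proves the last two assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:flat}]
The curvature of $\Gamma_m$ is at most $Cm^22^{m(1-\alpha)}$ if $\alpha<1$, and at most $Cm^3$ if $\alpha=1$. Taking the largest $m$ for which this is at most $\beta$ gives the upper bounds in (1) and (2). If $\alpha>1$, then \eqref{eq:incr} shows that $\Gamma_m$ converges uniformly together with its first two derivatives. The limit has finite curvature and equals the norm on $\Pla$. This proves (3).

For the lower bound in (1), let $\delta\in(0,1/2]$ and $J=\lceil4\delta^{-\alpha}\rceil$. Let $\varphi_0,\dots,\varphi_J$ be the piecewise linear hat functions with nodes $i/J$, so that $\sum_i\varphi_i=1$. We have
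\[
\lambda\{0<\delta\varphi_i\le u\}\le\frac2J\min(u/\delta,1)\le u^\alpha .
\]
Hence the functions $1-\delta\varphi_i$ lie in $\Pla$ and have norm one. The constants $1$ and $1-\delta$ lie in $\Pla$ as well.

Let $\Phi$ have curvature at most $\beta$ and worst-case bias $b$, and let $\ell$ be its derivative at the constant function $1$. By Taylor's formula, each of the numbers $\delta|\ell(\varphi_i)|$ and $\delta|\ell(1)-1|$ is at most $2b+\beta\delta^2/2$. Adding these $J+2\le7\delta^{-\alpha}$ inequalities gives
\[
\delta^{1+\alpha}\le14b+\tfrac72\beta\delta^2 .
\]
With $\delta=(7\beta)^{-1/(1-\alpha)}$ we obtain $b\ge\delta^{1+\alpha}/28$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:sn}}

\begin{proof}
We use two consequences of Assumptions~\ref{ass} that are established in the proofs of Lemmas~4.4 and~4.5 of \cite{bastian}.

First, up to errors that are uniformly $o_p(1)$ in norm, the functions $\sqrt n(\widehat d_n-d)$ and $B_i/\sqrt n$ are linear combinations, with bounded coefficients, of at most three values of the process in (A1). By tightness, with arbitrarily high probability they all lie within $o_p(1)$ of a fixed compact subset of $\Cs$.

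Second, for the fixed functional $\ell_d$, the variable $\widehat V_n(\ell_d)$ converges weakly to an almost surely positive limit, and
\begin{equation}\label{eq:scalar}
\sqrt n\,\ell_d(\widehat d_n-d)\big/\widehat V_n(\ell_d)^{1/2}\overset d\to\mathcal T_{\tau_0}.
\end{equation}

By Lemmas~\ref{lem:local} and~\ref{lem:gamma}, the functionals $\ell_n$ are bounded in norm and converge pointwise to $\ell_d$. They therefore converge uniformly on compact sets. Since $\widehat V_n(\cdot)^{1/2}$ is a seminorm, replacing $\ell_d$ by $\ell_n$ changes the numerator and the denominator of \eqref{eq:scalar} by $o_p(1)$.

By Lemmas~\ref{lem:global}, \ref{lem:local} and~\ref{lem:gamma}, the stated choices of $m$ give $\Phi_n$ bias $O(r_n)$ and curvature $O(nr_n)$. The first expansion follows from \eqref{eq:basic}. Moreover,
\[
\bigl|\widehat V_n(D\Phi_{n,\widehat d_n})^{1/2}-\widehat V_n(\ell_n)^{1/2}\bigr|\le O_p(1)\,\|D\Phi_{n,\widehat d_n}-\ell_n\|=O_p(\sqrt n\,r_n).
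\]
As $\sqrt n\,r_n\to0$, this gives the second expansion and the weak limit. Finally, $T_n(\Delta)-T_n(M)$ equals $\sqrt n(M-\Delta)$ divided by a tight denominator, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{theo:gauss}}

Let $G$ have the law of the errors, and let $\mathbb H$ be its Cameron--Martin space. We refer to \cite{bogachev} for the Cameron--Martin formula and Fernique's theorem. In this subsection $d_0=d^\circ$ and $4^{(s-H)m}\asymp n\sqrt{\log n}$, so that
\begin{equation}\label{eq:balance}
m4^{-(s-1)m}\asymp n^{-1}\sqrt m\,4^{(1-H)m}\asymp n^{-\kappa}(\log n)^{1-\kappa/2}.
\end{equation}

\begin{lemma}[Near orthogonality of scales]\label{lem:orth}
For finitely supported coefficients $(c_k)$, indices $j,k>j_0$, and arbitrary points $x,x_k\in[1/(2L),1-1/(2L)]$, we have
\begin{gather}
\Bigl\|\sum_kc_k\psi_k\Bigr\|_{\mathbb H}^2\le C\sum_k4^{kH}c_k^2,\label{eq:o1}\\
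\E\Bigl\{\sum_kc_k(Q_kG)'(x_k)\Bigr\}^2\le C\sum_k4^{k(1-H)}c_k^2,\label{eq:o2}\\
\E\{(P_jG)^{(r)}(x)\}^2\le C4^{j(r-H)},\qquad r=1,2,\label{eq:o3}\\
|\E\{(Q_kG)'(x)\,(P_jG)'(x)\}|\le C4^{j(1-H)}.\label{eq:o4}
\end{gather}
\end{lemma}

\begin{proof}
Fractional Brownian motion has the spectral representation
\[
\E\,G(t)G(t')=c_H\int(e^{\mathrm it\omega}-1)(e^{-\mathrm it'\omega}-1)|\omega|^{-2H-1}\,d\omega .
\]
Let $h,\varphi_1,\varphi_2\in C_c^\infty((0,1))$ with $\int\varphi_i=0$, and let hats denote Fourier transforms. It follows that
\[
\|h\|_{\mathbb H}^2\le C\int|\hat h|^2|\omega|^{2H+1}d\omega,\qquad
\E\Bigl(\int\varphi_1G\int\varphi_2G\Bigr)=c_H\int\hat\varphi_1\overline{\hat\varphi_2}\,|\omega|^{-2H-1}d\omega .
\]
For the Brownian bridge the first bound holds because $\|h\|_{\mathbb H}^2=\int(h')^2$. In the second formula one subtracts $\int t\varphi_1\int t\varphi_2$. This can only decrease a variance, and it vanishes in \eqref{eq:o4} because $Q_k$ annihilates linear functions.

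If $0\le\varrho(\omega)\le C\min(|\omega|^\delta,|\omega|^{-\delta})$ for some $\delta>0$, then $\sum_k\varrho(2^{-k}\omega)\le C$. The Cauchy--Schwarz inequality gives
\[
\int\Bigl\{\sum_k|c_k|\varrho(2^{-k}\omega)\Bigr\}^2\frac{d\omega}{|\omega|}\le C\sum_kc_k^2\int\varrho(2^{-k}\omega)\frac{d\omega}{|\omega|}\le C\sum_kc_k^2 .
\]
After rescaling the coefficients, we obtain \eqref{eq:o1}--\eqref{eq:o3} by taking $\varrho(\omega)$ equal to
\[
|\omega|^{H+1}|\hat\psi(\omega)|,\qquad|\omega|^{1-H}|\hat K(\omega)^2-\hat K(2\omega)^2|,\qquad|\omega|^{r-H}|\hat K(\omega)|^2,
\]
respectively. The left-hand side of \eqref{eq:o4} is at most $C\int|\omega|^{1-2H}|\hat K(2^{-j}\omega)|^2d\omega\le C4^{j(1-H)}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We combine Lemma~\ref{lem:pair} with the second-order information inequality of \cite{bhatt}. Let $\widehat M$ have worst-case remainder less than $R<\infty$. Take $\mu_2=0$ and $\mu_1=d$, and put $F(d)=\E_d\widehat M$. The linear term is centered, so $|F(d)-\ninf d|\le R$ at every $d=d_{y,z}$.

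For $h$ in the span of the $\psi_k$, the likelihood ratio of $d+h$ with respect to $d$ is
\[
\exp\{W(h)-k_0\|h\|_{\mathbb H}^2/2\}.
\]
Here $W$ is linear, centered and jointly Gaussian with the errors, with $\E W(u)W(v)=k_0\langle u,v\rangle_{\mathbb H}$. Since $\widehat M$ is square integrable, $F$ is smooth on the affine hull of the $d_{y,z}$, and
\[
\sum_iD^2F_d(u_i,v_i)=\E_d(\widehat M\,\Xi),\qquad\Xi=\sum_i\{W(u_i)W(v_i)-k_0\langle u_i,v_i\rangle_{\mathbb H}\}.
\]
The variable $\Xi$ is orthogonal to constants and to every $\ell(\widetilde d_n-d)$. By the Cauchy--Schwarz inequality and the formula for Gaussian fourth moments,
\[
|\E_d(\widehat M\,\Xi)|\le R\,(\E\,\Xi^2)^{1/2}\le\sqrt2\,Rk_0\Bigl\|\sum_iu_i\otimes v_i\Bigr\|_{\mathbb H\otimes\mathbb H}.
\]
By \eqref{eq:o1}, the operator $T$ that maps the unit vectors $e_k$ of $\ell^2$ to $2^{-kH}\psi_k$ is bounded. Furthermore,
\[
\sum_iu_i\otimes v_i=4^{mH}(T\otimes T)\sum_i\zeta_i\{e_{m-i}\otimes e_{m+i}+\theta4^{-(s-H)i}e_{m+i}\otimes e_{m+i}\},
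\]
which has norm at most $C\sqrt m\,4^{mH}$. Lemma~\ref{lem:pair}, with $b=R$ and $\Theta=CRn\sqrt m\,4^{mH}$, gives
\[
m4^{-(s-1)m}\le CR\{1+n\sqrt m\,4^{-(s-H)m}\}\le CR .
\]
The lower bound follows from \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of the upper bound]
We may write $\widetilde d_n=d+\varepsilon G$ with $\varepsilon^2=k_0^{-1}+(n-k_0)^{-1}\asymp n^{-1}$. Let $G_1,G_2$ be further independent copies of $G$. Put $\widehat M=\Lambda_m(d+\varepsilon G)$ and $\ell(u)=\E\,D\Lambda_{m,d+\varepsilon G}(u)$, so that $\ell\in\Cs^*$. Since $\Lambda_m$ has bounded continuous first and second derivatives, we have
\begin{gather}
\E\widehat M-\Lambda_m(d)=\frac{\varepsilon^2}2\int_0^1\E\,D^2\Lambda_{m,d+\varepsilon\sqrt\theta G}(G_1,G_1)\,d\theta,\label{eq:heat}\\
\E\{\widehat M-\E\widehat M-\ell(\varepsilon G)\}^2\le\frac{\varepsilon^4}2\,\E\{D^2\Lambda_{m,d+\varepsilon G}(G_1,G_2)\}^2 .\label{eq:chaos}
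\end{gather}
The first formula is Gaussian integration by parts. For the second, let $I_r$ be the component of $\widehat M$ in the $r$th Wiener chaos. Then $I_1=\ell(\varepsilon G)$, and the two sides equal $\sum_{r\ge2}\E I_r^2$ and $\frac12\sum_{r\ge2}r(r-1)\E I_r^2$ \citep[Section~1.2]{nualart}.

For a bounded bilinear form $\mathcal A$, define the seminorm
\[
[\mathcal A]=|\E\,\mathcal A(G_1,G_1)|+\{\E\,\mathcal A(G_1,G_2)^2\}^{1/2}.
\]
It satisfies $[\mathcal A]\le C\|\mathcal A\|$ and $[\ell_1\otimes\ell_2]\le2\{\E\ell_1(G)^2\,\E\ell_2(G)^2\}^{1/2}$. Fix $H_0\in(0,H)$ with $2(H-H_0)<s-H-2$, and let $\|\cdot\|_{C^{H_0}}$ be the H\"older norm. We claim that
\begin{equation}\label{eq:claim}
[D^2\Lambda_{m,f}]\le C\sqrt m\,4^{(1-H)m}\qquad\text{whenever }\|f-d\|_{C^{H_0}}\le m\varepsilon .
\end{equation}
By Fernique's theorem, $\mathbb P(\|G\|_{C^{H_0}}>m)\le Ce^{-cm^2}$, and on this event we can use Lemma~\ref{lem:global}. Hence \eqref{eq:heat}--\eqref{eq:claim} and Lemma~\ref{lem:local}(3) bound the remainder by
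\[
C\{m4^{-(s-1)m}+n^{-1}\sqrt m\,4^{(1-H)m}\},
\]
uniformly in $d\in\Iso$. By \eqref{eq:balance}, it only remains to prove \eqref{eq:claim}.

Since $\varepsilon\asymp m^{1/4}2^{-(s-H)m}$ and $s-H>2$, Lemma~\ref{lem:local} applies to $f$. By \eqref{eq:mix}, Lemma~\ref{lem:local}(2) and symmetry in the sign, it suffices to bound $[D^2\Lambda_{m,x}]$ at $f$ for $x\in U=U(t_*)$ with $d(t_*)=M$. In a neighbourhood of $f$ this functional is given by \eqref{eq:cross}, and $g_j=P_jf$ is linear in $f$ on $U$. In particular, $Dt_j(u)=-(P_ju)'(t_j)/g_j''(t_j)$. From \eqref{eq:concave}, \eqref{eq:D2t}, \eqref{eq:o3} and $|g_j'''|\le C2^j$, we obtain
\[
\E\,Dt_j(G)^2\le C4^{j(1-H)},\qquad[D^2t_j]\le C2^{j(3-2H)}.
\]
The second derivative of $P_mf(t_m)$ is $(P_mu)'(t_m)Dt_m(v)$, whose seminorm is at most $C4^{(1-H)m}$.

For the remaining summands we use \eqref{eq:D2h} with $h=Q_kf$ and $j=2m-k$, noting that $D^2h=0$. For $m<k\le N$ and $r=1,2$, the bound \eqref{eq:kernel} and the choice of $H_0$ give, on $U$,
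\[
|h^{(r)}|\le C2^{k(r-s)}+C2^{k(r-H_0)}m\varepsilon\le C2^{k(r-H)}4^{-m}.
\]
The last two terms of \eqref{eq:D2h} therefore have seminorm at most
\[
C4^{-m}\{2^{k(2-H)}4^{j(1-H)}+2^{k(1-H)}2^{j(3-2H)}\}\le C4^{(1-H)m}2^{-jH}.
\]
Their sum over $k$ is at most $C4^{(1-H)m}$. What is left is the form
\[
\mathcal A(u,v)=\sum_{k=m+1}^N(Q_ku)'(t_j)\,Dt_j(v)
\]
and its transpose. Conditioning on $G_2$ and using \eqref{eq:o2}, we find
\[
\E\,\mathcal A(G_1,G_2)^2\le C\sum_k4^{k(1-H)}4^{j(1-H)}\le Cm4^{2(1-H)m}.
\]
Finally, \eqref{eq:o4} gives $|\E\,\mathcal A(G_1,G_1)|\le C\sum_{j<m}4^{j(1-H)}\le C4^{(1-H)m}$. This proves \eqref{eq:claim}.
\end{proof}

\end{document}
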